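# REGULAR POINT CONDITIONS AND PIECEWISE SURJECTIVITY FOR POINTWISE INEQUALITY CONSTRAINTS IN LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization problems in a Hilbert space with a smooth equality constraint and a continuous convex inequality constraint with values in $L^2(\Omega)$ are considered. It is shown that under the regular point condition the active set splits into finitely many measurable pieces, on each of which the linearized constraints are surjective. If $\kappa$ is the condition number of the linearization, then $\lfloor\kappa^2\rfloor+1$ pieces suffice, and $\lfloor\kappa^2\rfloor$ can be necessary. The proof also gives a one-sided paving theorem for bounded copositive forms over any $\sigma$-finite measure. For constraints from closed subspaces of $L^s(0,1)$ to $L^p(0,1)$, $1<s,p<\infty$, the regular point condition can hold exactly when $p$ lies between $s$ and $2$, and in this range it implies piecewise surjectivity exactly when $s\le p=2$. An example shows that a nonsmooth convex constraint, unlike its linearization, need not be open on any piece. Applications concern regional controllability and second order conditions.

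**Key words.** regular point condition, pointwise constraints, copositive forms, paving, variational principles

**AMS subject classifications.** 49K27, 90C46, 90C48, 46E30

## 1. Introduction.

This paper is concerned with the constraint qualification for problems of the form

$$\text{(P)}\qquad\begin{cases}\min F_0(y)+F_1(y)\\ \text{subject to } G_1(y)=0,\quad G_2(y)\le0,\quad y\in\mathcal C,\end{cases}$$

where $F_0$ and $G_1:X\to Y$ are smooth, while $F_1$, $G_2:X\to Z$, and $\mathcal C$ are convex. Let $K=\{z\in Z:z\le0\}$. Ito and Kunisch [IK] derive a multiplier rule at a solution $y^*$ under the regular point condition

$$\text{(R)}\qquad 0\in\operatorname{int}\left\{\begin{pmatrix}G_1'(y^*)(y-y^*)\\ G_2(y)-k\end{pmatrix}:y\in\mathcal C\cap\operatorname{dom}F_1,\ k\in K\right\},$$

a convex version of the condition of Robinson [Ro] and of Zowe and Kurcyusz [ZK]. For finite-dimensional $Y$ they offer two simpler ways to obtain a nontrivial multiplier [IK, Corollary 3.1]: either $K$ has an interior point, or $G_2(y^*)$ is interior to the range of $G_2$. For pointwise constraints in $Z=L^p(0,1)$, $p<\infty$, the first alternative is never available. We ask how much more general (R) is than the second. In other words, if the *inequality* can be solved for all small right-hand sides, to what extent can the *equation* be solved?

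The two properties differ already for the constraint $y(t)+y(t-1)\le z(t)$ in $L^2(\mathbb R)$. The inequality is solved by $y=-|z|$. The equation is not always solvable, because the symbol $1+e^{-i\xi}$ has zeros. It can, however, be solved on the union of the even unit intervals, and also on the union of the odd ones.

Our main result, Theorem 3.1, says that this is the general picture if $X$ is a Hilbert space, $Z=L^2(\Omega)$, and $G_2$ is continuous. Under (R), for any linear subgradient of $G_2$ at $y^*$, the active set is the union of $\lfloor\kappa^2\rfloor+1$ sets on which the linearized constraints are surjective. Here $\kappa$ is the condition number defined in (3.3), and the count is optimal up to one set. For a nonatomic measure, finitely many such sets cover all of $\Omega$, including the inactive set. No locality, compactness, or positivity is required of the operators. We also determine the Lebesgue exponents in $(1,\infty)$ for which such a conclusion holds.

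The pieces are obtained from a variational principle. We minimize a perturbed nonconvex functional over $N$-tuples of nonnegative functions. The functional is chosen so that the supports of the $N$ minimizing functions cover $\Omega$, and the second order necessary condition gives a lower bound on each support. Reading off a set from the support of an optimizer of a quadratic form is an idea of Motzkin and Straus [MS]. Optimizing over partitions was used for matrices with nonnegative entries in [BHKW].

The difficulties that the empty interior of $K$ causes for (R) are well known; see, e.g., [Tr, Chapter 6]. The earlier results closest to ours come from operator theory. For counting measure and a Hilbert space $X$, a finite partition follows from the Feichtinger conjecture, proved by Marcus, Spielman, and Srivastava [MSS], and $O(\kappa^2)$ sets suffice by [BCMS]. These results need a lower bound only on the coordinate vectors. The paving theorem behind them is false for Lebesgue measure [KS], where it survives only in an approximate sense; see Popa and Vaes [PV]. For Lebesgue measure, Randrianantoanina [Ra], extending a theorem of Rosenthal on $L^1$, proved that an operator on $L^2$ which is not narrow is bounded below on $L^2(E)$ for some set $E$ of positive measure. An operator that is bounded below on nonnegative functions is not narrow, so for Hilbert spaces her theorem leads by exhaustion to countably many pieces. The finite partition for nonatomic measures, and the bound on its size, appear to be new.

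Section 2 contains the partition theorems, and section 3 applies them to (P). Other exponents are treated in section 4. Section 5 shows that the passage to a linearization cannot be avoided. Two applications are given in section 6.

## 2. Partition theorems.

Throughout, $\Omega$ is a $\sigma$-finite measure space of positive measure, and all spaces are real. We write $\chi_E$ for the characteristic function of $E$ and regard $L^p(E)$ as a subspace of $L^p(\Omega)$. The sets of a partition are measurable and may be empty. Let $H_0$ be a Hilbert space, possibly trivial, and put

$$H=H_0\times L^2(\Omega),\qquad H_+=H_0\times L^2_+(\Omega),\qquad H(E)=H_0\times L^2(E).$$

For $v=(v_1,\dots,v_N)\in H^N$ we set $\bar v=\frac1N\sum_iv_i$ and $Dv=(v_i-\bar v)_{i=1}^N$.

We use the Hilbert space case of the Borwein–Preiss principle [BP]: if $J$ is real-valued, lower semicontinuous, and bounded below on a Hilbert space, and $\eta>0$, then there is a point $d^0$ such that $J+\eta\|\cdot-d^0\|^2$ attains its infimum.

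LEMMA 2.1. *Let $\varphi,\omega:H\to\mathbb R$ be continuous, with $\omega(th)=t^2\omega(h)$ for $t\in\mathbb R$ and*

$$\varphi(a+h)+\varphi(a-h)-2\varphi(a)\le2\omega(h)\quad\text{for all }a,h\in H.\tag{2.1}$$

*Suppose that for some $N\ge2$, $\lambda\ge0$, and $\delta>0$*

$$\sum_{i=1}^N\varphi(v_i-\bar v)+N\lambda\|\bar v\|^2\ge\delta\sum_{i=1}^N\|v_i\|^2\quad\text{for all }v\in H_+^N.\tag{2.2}$$

*Then for every $\eta>0$ there is a partition $E_1,\dots,E_N$ of $\Omega$ such that*

$$\omega(h)\ge-\Big(\frac{\lambda}{N-1}+\eta\Big)\|h\|^2\quad\text{for all }h\in H(E_i),\ i=1,\dots,N.\tag{2.3}$$

*Proof.* Choose $g\in L^2(\Omega)$ with $g>0$ a.e., put $\hat g=(0,g)\in H$, and define

$$\Phi(v)=\sum_i\varphi(v_i-\bar v)+N\lambda\|\bar v-\hat g\|^2,\qquad v\in H_+^N.$$

By (2.2) we have $\Phi(v)\ge\sum_i\big(\delta\|v_i\|^2-2\lambda(v_i,\hat g)\big)$, so $\Phi$ is bounded below.

The perturbation coming from the variational principle must not involve the mean $\bar v$, and we therefore eliminate the mean first. Let $\mathcal D=\{d\in H^N:\sum_id_i=0\}$. For $d\in\mathcal D$, with $L^2$-components $\tilde d_i$, set

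$$w(d)=\big(0,\max(g,-\tilde d_1,\dots,-\tilde d_N)\big).$$

Among all $w\in H$ with $w+d_i\in H_+$ for every $i$, this is the one nearest to $\hat g$. Hence

$$J(d)=\Phi\big((w(d)+d_i)_{i=1}^N\big)=\sum_i\varphi(d_i)+N\lambda\|w(d)-\hat g\|^2$$

satisfies $J(Dv)\le\Phi(v)$ for all $v\in H_+^N$. Moreover, $J$ is continuous and bounded below on $\mathcal D$. Choose $d^0,d^*\in\mathcal D$ such that $d^*$ minimizes $J+\eta\|\cdot-d^0\|^2$. Then $v^*=(w(d^*)+d_i^*)_{i=1}^N$ minimizes

$$\Phi_\eta(v)=\Phi(v)+\eta\|Dv-d^0\|^2$$

over $H_+^N$. Let $f_i\ge0$ be the $L^2$-component of $v_i^*$. The mean of $v^*$ is $w(d^*)$, and thus

$$f_1+\dots+f_N\ge Ng>0\quad\text{a.e.}$$

Consequently there is a partition of $\Omega$ with $E_i\subset\{f_i>0\}$ up to null sets.

Fix $i$, and let $h\in H$ have an $L^2$-component whose modulus is at most a multiple of $f_i$. Let $v^\pm$ arise from $v^*$ by replacing $v_i^*$ with $v_i^*\pm th$. For small $t>0$ both tuples belong to $H_+^N$. The mean changes by $\pm th/N$, and the $j$th entry of $Dv^*$ changes by $\pm t(\delta_{ij}-\frac1N)h$, where $\delta_{ij}$ is the Kronecker symbol. Since $\sum_j(\delta_{ij}-\frac1N)^2=1-\frac1N$, it follows from (2.1) that

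$$\begin{aligned}0&\le\Phi_\eta(v^+)+\Phi_\eta(v^-)-2\Phi_\eta(v^*)\\&\le2t^2\Big[\Big(1-\frac1N\Big)\big(\omega(h)+\eta\|h\|^2\big)+\frac\lambda N\|h\|^2\Big].\end{aligned}$$

This is the inequality in (2.3). The admitted $h$ are dense in $H(\{f_i>0\})$, and $\omega$ is continuous. ∎

THEOREM 2.1. *Let $Q$ be a continuous quadratic form on $H$, and let $\alpha\le\beta$ satisfy*

$$Q(h)\ge\alpha\|h\|^2\ \text{ on }H_+,\qquad Q(h)\le\beta\|h\|^2\ \text{ on }H.$$

*Then for every $N\ge2$ and $\epsilon>0$ there is a partition $E_1,\dots,E_N$ of $\Omega$ such that*

$$Q(h)\ge\Big(\alpha-\frac{\beta-\alpha}{N-1}-\epsilon\Big)\|h\|^2\quad\text{for all }h\in H(E_i),\ i=1,\dots,N.\tag{2.4}$$

*Proof.* Take $\delta=\eta=\epsilon/3$, $\varphi=\omega=Q-(\alpha-\delta)\|\cdot\|^2$, and $\lambda=\beta-\alpha+\delta$. Then (2.1) holds with equality, and (2.2) follows from

$$\sum_i\varphi(v_i-\bar v)=\sum_i\varphi(v_i)-N\varphi(\bar v).$$

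Now (2.3) implies (2.4). ∎

For $\alpha=0$ this is a one-sided paving theorem for copositive forms. To treat operators into spaces other than Hilbert spaces, recall that a Banach space $W$ is *2-smooth* if for some $\gamma\ge1$

$$\|a+b\|^2+\|a-b\|^2\le2\|a\|^2+2\gamma\|b\|^2\quad\text{for all }a,b\in W.\tag{2.5}$$

Hilbert spaces are 2-smooth, and so is $L^t$ for $2\le t<\infty$, with $\gamma=t-1$; see [BCL]. Choosing representatives of almost minimal norm shows that (2.5) passes to quotients.

THEOREM 2.2. *Let $W$ be 2-smooth, let $c>0$, and let $T\in\mathcal L(L^2(\Omega),W)$ satisfy $\|T\mu\|\ge c\|\mu\|$ for all $\mu\ge0$. If $N>\|T\|^2/c^2$ is an integer, then there is a partition $E_1,\dots,E_N$ of $\Omega$ such that $T$ is bounded below on each $L^2(E_i)$.*

*Proof.* Let $H_0=\{0\}$ and $M=\|T\|$. Since $M\ge c$, we have $N\ge2$. For $\delta>0$ put $L=1+1/\delta$ and

$$\varphi(h)=L\|Th\|^2-(c^2-\delta)\|h\|^2,\qquad\omega(h)=L\gamma\|Th\|^2-(c^2-\delta)\|h\|^2.$$

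Then (2.5) gives (2.1). For $v\in H_+^N$ we have

$$c^2\|v_i\|^2\le\|Tv_i\|^2\le L\|T(v_i-\bar v)\|^2+(1+\delta)M^2\|\bar v\|^2.$$

Summing over $i$ and using $\sum_i\|v_i-\bar v\|^2=\sum_i\|v_i\|^2-N\|\bar v\|^2$, we obtain (2.2) with $\lambda=(1+\delta)M^2-c^2+\delta$. Lemma 2.1 with $\eta=\delta$ provides a partition such that

$$L\gamma\|Th\|^2\ge\Big(c^2-2\delta-\frac{\lambda}{N-1}\Big)\|h\|^2\quad\text{on each }L^2(E_i).$$

As $\delta\to0^+$ the factor in parentheses tends to $(Nc^2-M^2)/(N-1)>0$. It therefore suffices to fix $\delta$ small at the outset. ∎

*Remark 2.1.* Let $\Omega=(0,n)$ and define $T\mu=\sum_{k=0}^{n-1}\mu(\cdot+k)\in L^2(0,1)$. Then $c=1$ and $\|T\|^2=n$. A set $E$ of measure greater than one contains two distinct integer translates of a set of positive measure, so $T$ is not injective on $L^2(E)$. Thus $n=\|T\|^2/c^2$ pieces are needed. Taking $n=N+1$ and $Q(\mu)=\|T\mu\|^2$, we also see that $1/(N-1)$ in (2.4) cannot be replaced by a number smaller than $1/N$.

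*Remark 2.2.* For a finite set $\Omega$, the number $n=\lfloor\|T\|^2/c^2\rfloor$ of pieces suffices. Otherwise, by the Rado–Horn theorem [H], some $nd+1$ columns of $T$ span a space of dimension at most $d$. The columns lie in an open half-space, so after positive rescaling these ones lie in an affine space of dimension at most $d-1$. Tverberg's theorem [Tv] then gives $\mu_0,\dots,\mu_n\ge0$ with disjoint supports and $T\mu_0=\dots=T\mu_n=w\ne0$. Hence

$$(n+1)^2\|w\|^2\le\|T\|^2\sum_i\|\mu_i\|^2\le(n+1)\frac{\|T\|^2}{c^2}\|w\|^2,$$

a contradiction. We do not know whether the one additional piece in Theorem 2.2 is ever needed.

## 3. Constraints with values in $L^2$.

We return to (P), with $Z=L^p(\Omega)$ ordered pointwise, and assume from now on:

$$\text{(H1)}\qquad\begin{cases}X,Y\text{ are Banach spaces and }G_1\in C^1(X,Y);\\ G_2:X\to L^p(\Omega)\text{ is convex and continuous, }1<p<\infty;\\ y^*\text{ is feasible for (P).}\end{cases}$$

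Optimality of $y^*$ will not be needed. Let $q$ be the exponent conjugate to $p$. A *linearization* of $G_2$ at $y^*$ is an operator $A\in\mathcal L(X,L^p(\Omega))$ with

$$Ah\le G_2(y^*+h)-G_2(y^*)\quad\text{for all }h\in X.\tag{3.1}$$

Linearizations exist by the Hahn–Banach–Kantorovich theorem; see [V]. If $G_2$ is Gâteaux differentiable at $y^*$, then its derivative is the only one. We fix a linearization $A$ and set

$$X_0=\ker G_1'(y^*),\qquad T=(A|_{X_0})^*:L^q(\Omega)\to X_0^*,\qquad\sigma=-G_2(y^*)\ge0.$$

DEFINITION 3.1. *A measurable set $E\subset\Omega$ is called a surjectivity set if $(G_1'(y^*),\chi_EA):X\to Y\times L^p(E)$ is surjective.*

Under (R) the operator $G_1'(y^*)$ is surjective. Then $E$ is a surjectivity set if and only if $\chi_EA(X_0)=L^p(E)$, that is, if and only if $T$ is bounded below on $L^q(E)$. The following dual form of (R) is standard.

LEMMA 3.1. *If* (H1) *and* (R) *hold, then there is $c_0>0$ such that*

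$$c_0\|\mu\|\le\|T\mu\|+\langle\mu,\sigma\rangle\quad\text{for all }\mu\in L^q_+(\Omega).\tag{3.2}$$

*Conversely, if $X_0$ is reflexive, $\sigma=0$, and* (3.2) *holds, then $AX_0+L^p_+(\Omega)=L^p(\Omega)$.*

*Proof.* By (R) and (3.1), for every sufficiently small $z\in L^p(\Omega)$ there is $h\in X_0$ with $Ah\le z+\sigma$. For $\mu\ge0$ this gives

$$-\langle\mu,z\rangle\le\|T\mu\|\,\|h\|+\langle\mu,\sigma\rangle.$$

Applying this to $\pm z$, we see that $\{\mu\ge0:\|T\mu\|+\langle\mu,\sigma\rangle\le1\}$ is weakly bounded, hence bounded. By homogeneity (3.2) follows.

For the converse, the set $\{Ah:h\in X_0,\ \|h\|\le1/c_0\}+L^p_+(\Omega)$ is convex, and it is closed by reflexivity. If $z$ does not belong to it, then separation provides $\mu\ge0$ with $\langle\mu,z\rangle<-\|T\mu\|/c_0\le-\|\mu\|$. Thus $\|z\|>1$, and the set contains the unit ball. ∎

For the remainder of this section we assume

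$$\text{(H2)}\qquad p=2\text{ and }X_0^*\text{ is 2-smooth.}$$

The second requirement holds if $X_0$ is a Hilbert space or a closed subspace of $L^s$ with $1<s\le2$. If the active set $\Omega_a=\{\sigma=0\}$ has positive measure, we define the condition number

$$\kappa=\frac{\sup\{\|T\mu\|:\mu\in L^2(\Omega_a),\ \|\mu\|=1\}}{\inf\{\|T\mu\|:\mu\in L^2(\Omega_a),\ \|\mu\|=1,\ \mu\ge0\}}.\tag{3.3}$$

THEOREM 3.1. *Let* (H1), (H2), *and* (R) *hold, and let $A$ be any linearization of $G_2$ at $y^*$.*

(i) *If $\Omega_a$ has positive measure, then $\kappa<\infty$, and $\Omega_a$ can be partitioned into $\lfloor\kappa^2\rfloor+1$ surjectivity sets.*

(ii) *If the measure is nonatomic, then $\Omega$ can be partitioned into finitely many surjectivity sets.*

*Proof.* By (3.2) the denominator in (3.3) is at least $c_0$. Assertion (i) follows from Theorem 2.2, applied on $\Omega_a$.

If the measure is nonatomic, then $\Omega$ can be partitioned into finitely many sets $S$ with $\|\chi_S\sigma\|\le c_0/2$. By (3.2) we have $\|T\mu\|\ge\frac{c_0}2\|\mu\|$ on each $L^2_+(S)$. Applying Theorem 2.2 on each $S$ gives (ii). ∎

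The adjoint of the operator in Remark 2.1 is a linear constraint which satisfies (R) at $y^*=0$, has $\kappa^2=n$, and requires $n$ surjectivity sets.

COROLLARY 3.1. *In the situation of Theorem* 3.1 *let $G_2$ be $C^1$ near $y^*$, and let $E$ be one of the pieces. Then $(G_1,\chi_EG_2)$ maps every neighborhood of $y^*$ in $X$ onto a neighborhood of $(0,\chi_EG_2(y^*))$ in $Y\times L^2(E)$. Moreover, two solutions $(\mu_1,\mu_2)\in Y^*\times L^2(\Omega)$ of*

$$F_0'(y^*)+G_1'(y^*)^*\mu_1+G_2'(y^*)^*\mu_2=0$$

*coincide if their second components agree outside $E$.*

*Proof.* The first assertion follows from the Lyusternik–Graves theorem. For the second, the difference of the components $\mu_2$ lies in $L^2(E)\cap\ker T=\{0\}$, and $G_1'(y^*)^*$ is injective. ∎

For $\mathcal C\cap\operatorname{dom}F_1=X$, the first assertion contains the openness condition of [IK, Corollary 3.1] on every piece. Theorem 3.1 and Corollary 3.1 also cover nonconvex $C^1$ constraints under the condition of [Ro, ZK], since that condition is (R) for the affine map $y\mapsto G_2(y^*)+G_2'(y^*)(y-y^*)$.

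## 4. Other exponents.

In this and the next section $\Omega=(0,1)$, and $|E|$ denotes the Lebesgue measure of $E$.

THEOREM 4.1. *Let $1<s,p<\infty$, and consider the problems satisfying* (H1) *for which $X_0$ is isomorphic to a closed subspace of $L^s(0,1)$.*

(i) *Condition* (R) *holds for some problem of this class if and only if*

$$\min(s,2)\le p\le\max(s,2).\tag{4.1}$$

(ii) *If $s\le p=2$, then* (R) *implies that $\Omega$ is a finite union of surjectivity sets.*

(iii) *For every other pair $(s,p)$ satisfying* (4.1) *there are a closed subspace $X$ of $L^s(0,1)$ and $A\in\mathcal L(X,L^p(\Omega))$ such that $AX+L^p_+(\Omega)=L^p(\Omega)$, but $\chi_EAX\ne L^p(E)$ whenever $|E|>0$.*

In case (iii), the problem with $G_2=A$, $Y=\{0\}$, $F_1=0$, and $\mathcal C=X$ satisfies (R) at $y^*=0$ and has no surjectivity set of positive measure.

The proof requires a lemma on majorants. For integers $1\le n_1<n_2<\cdots$ let $\mathcal I_j$ be the family of dyadic intervals of length $2^{-n_j}$. Let $r_I$ be $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. Set

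$$c_I(x)=|I|^{-1/q}\int_Ix\,r_I\,dt,\qquad\text{so that}\quad|c_I(x)|\le\|\chi_Ix\|_p.$$

LEMMA 4.1. *Let $1<p<\infty$. The $n_j$ can be chosen, with $n_j-n_{j-1}\ge4j$ for $j\ge2$, such that every $z\in L^p(\Omega)$ has a majorant $x\ge|z|$ satisfying*

$$\|x\|_p\le2\|z\|_p,\qquad|c_I(x)|\le2^{-j}\|z\|_p\quad\text{for all }I\in\mathcal I_j,\ j\ge1.$$

*Proof.* Put $\delta_j=2^{-j-1}/j$ and $m_j=2^j\delta_j^{-p}2^{-n_j}$. Choose the $n_j$ inductively, increasing so fast that $n_j-n_{j-1}\ge4j$ and

$$2^{n_k}\sum_{j>k}m_j\le2^{-(k+2)q}\quad\text{for all }k\ge1.\tag{4.2}$$

Let $\pi_j:\Omega\to\Omega$ change the binary digit in position $n_j+1$. Up to null sets these maps are commuting, measure preserving involutions. The map $\pi_j$ exchanges the halves of each $I\in\mathcal I_j$, and it permutes $\mathcal I_k$ for $k>j$.

We may assume that $z\ge0$ and $\|z\|_p=1$. Call $I\in\mathcal I_j$ heavy if $\|\chi_Iz\|_p>\delta_j$. There are at most $\delta_j^{-p}$ such intervals. Let $B_j$ be the union of their images under the group generated by $\pi_1,\dots,\pi_j$. Then $|B_j|\le m_j$. Define

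$$R_k=\bigcup_{j>k}B_j,\qquad S_j=B_j\setminus R_j,\qquad x=z+\sum_{j\ge1}\chi_{S_j}\,(z\circ\pi_j).$$

The sets $S_j$ are disjoint, and $R_j$ and $S_j$ are invariant under $\pi_j$. Hence $x\ge z$ and $\|x\|_p\le2$.

Let $I\in\mathcal I_k$. By Hölder's inequality and (4.2), $|c_I(\chi_{R_k}x)|\le2^{-k-1}$. If $I\subset B_k$, then $I\setminus R_k\subset S_k$. In this case $\chi_{I\setminus R_k}x$ is invariant under $\pi_k$, and $c_I$ vanishes on it. Otherwise $I$ is disjoint from $B_k$. Then none of $I,\pi_1I,\dots,\pi_{k-1}I$ is heavy, and $I\setminus R_k$ meets $S_j$ only for $j<k$. Thus $\|\chi_{I\setminus R_k}x\|_p\le k\delta_k=2^{-k-1}$. In both cases $|c_I(x)|\le2^{-k}$. ∎

*Proof of Theorem 4.1.* Part (ii) is Theorem 3.1(ii), after passing to an equivalent norm. For the other parts we use three classical facts about $L^t=L^t(0,1)$, $1<t<\infty$.

(a) If $t\le u\le2$, then $L^u$ embeds in $L^t$ [AK, Chapter 6]. Together with duality this shows that $L^u$ is a quotient of a closed subspace of $L^s$ whenever $u$ lies between $s$ and $2$.

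(b) For unit vectors $y_n\in L^t$ and independent random signs $\varepsilon_n$, one has $\mathbb E\|\sum_{n\le m}\varepsilon_ny_n\|\le C_tm^{1/\min(t,2)}$ [AK, Chapter 6].

(c) Every weakly null sequence in $L^t$ has a subsequence whose first $m$ terms have a sum of norm $O(m^{1/\min(t,2)})$. This is the Banach–Saks theorem [B, Chapter XII].

*Proof of* (i). If (4.1) holds, then by (a) we can take for $G_2$ a linear surjection.

Conversely, assume (R) and regard $X_0$ as a subspace of $L^s$. Let $\mu_n$ be $L^q$-normalized characteristic functions of disjoint intervals. They tend weakly to zero, so after passing to a subsequence we have $\sum_n\langle\mu_n,\sigma\rangle\le c_0/2$. By (3.2), for every set $J$ of $m\ge1$ indices,

$$\Big\|\sum_{n\in J}T\mu_n\Big\|\ge\frac{c_0}2m^{1/q}.\tag{4.3}$$

In particular, there are unit vectors $y_n\in X_0$ with $\langle\mu_n,Ay_n\rangle\ge c_0/2$. By (b),

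$$\frac{c_0}2m\le\mathbb E\Big\langle\sum_{n\le m}\varepsilon_n\mu_n,\,A\sum_{n\le m}\varepsilon_ny_n\Big\rangle\le C_s\|A\|\,m^{1/q+1/\min(s,2)}.$$

Hence $p\ge\min(s,2)$.

Next extend the functionals $T\mu_n$ to a bounded sequence in $L^{s'}$, where $s'$ is conjugate to $s$, and pass to a weakly convergent subsequence. Its limit annihilates $X_0$. Subtracting the limit gives weakly null extensions. Now (c) and (4.3) imply $q\ge\min(s',2)$, that is, $p\le\max(s,2)$.

*Proof of* (iii) *for $p<r:=\max(s,2)$.* With the $n_j$ of Lemma 4.1, let $\tilde X$ consist of the $x\in L^p(\Omega)$ for which

$$\|x\|_{\tilde X}=\|x\|_p+\Big(\sum_jj^r\sum_{I\in\mathcal I_j}|c_I(x)|^r\Big)^{1/r}<\infty.$$

This space is isomorphic to a closed subspace of $L^p\times\ell^r$. By (a) it is therefore the range of a bounded operator $A$ defined on a closed subspace $X$ of $L^s\times L^s\cong L^s$.

Let $\|z\|_p=1$, and let $x$ be the majorant from Lemma 4.1. Then

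$$\sum_{I\in\mathcal I_j}|c_I(x)|^r\le2^{-j(r-p)}\|x\|_p^p,$$

so $x\in\tilde X$. Since $-x\le z$, we have $AX+L^p_+(\Omega)=L^p(\Omega)$.

Suppose that $\chi_E\tilde X=L^p(E)$ with $|E|>0$. By the Lebesgue density theorem there are $I_j\in\mathcal I_j$ with

$$\theta_j:=|I_j\setminus E|/|I_j|\to0.\tag{4.4}$$

By the open mapping theorem there are $x_j$ with $\|x_j\|_{\tilde X}\le C$ which agree on $E$ with $|I_j|^{-1/p}r_{I_j}$. Then

$$C/j\ge c_{I_j}(x_j)\ge1-\theta_j-C\theta_j^{1/q},$$

which is impossible for large $j$.

*Proof of* (iii) *for $p=s>2$.* This is the only remaining case, and here $1<q<2$. We use a special function in the manner of Burkholder [Bu]. Put

$$U(x)=(x^+)^q-2(x^-)^q,\qquad\Delta(x,t)=\tfrac12\big(U(x+t)+U(x-t)\big)-U(x).$$

The function $U$ is smooth near $\pm1$, and $\Delta(\pm1,t)/t^q\to-\frac12$ as $t\to\infty$. Hence there are $C,t_0>0$ with $\Delta(\pm1,t)\le Ct^2$ for $0\le t\le t_0$ and $\Delta(\pm1,t)\le-t^q/4$ for $t\ge t_0$. Fix $a\in(q,2)$ so close to $q$ that

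$$\frac{Ct_0^{2-a}}{2-a}<\frac{t_0^{q-a}}{4(a-q)}.$$

Then $\int_w^\infty\Delta(\pm1,t)\,t^{-a-1}dt<0$ for every $w>0$. Let $\xi$ be a symmetric random variable with $\mathbb P(|\xi|>t)=t^{-a}$ for $t\ge1$. It belongs to $L^q$, and $|w\xi|$ has density $aw^at^{-a-1}$ on $(w,\infty)$. Using the homogeneity of $U$ and $\Delta(0,t)\le0$, we conclude that

$$\mathbb E\,U(x+w\xi)\le U(x)\quad\text{for all }x,w\in\mathbb R.\tag{4.5}$$

Choose independent copies $\xi_1,\xi_2,\dots$ of $\xi$ on $\Omega$ which generate the Lebesgue $\sigma$-algebra up to null sets. Let $V\subset L^q(\Omega)$ be the space of finite sums $\sum_jw_j\xi_j$, where $w_j$ is a bounded measurable function of $\xi_1,\dots,\xi_{j-1}$. By (4.5) and induction, $\mathbb E\,U(v)\le0$ for $v\in V$, and therefore $\|v\|_q\le3\|v^-\|_q$. If $\mu\ge0$, then $v^-\le|\mu-v|$, so that

$$\|\mu\|_q\le\|\mu-v\|_q+\|v\|_q\le4\|\mu-v\|_q.$$

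Let $X\subset L^p(\Omega)$ be the annihilator of $V$, and let $A$ be the inclusion. Then $\|T\mu\|=\operatorname{dist}(\mu,V)$, which is at least $\frac14\|\mu\|_q$ for $\mu\ge0$. Lemma 3.1 gives $AX+L^p_+(\Omega)=L^p(\Omega)$.

Given $E$ with $|E|>0$, choose sets $E_j$ determined by $\xi_1,\dots,\xi_{j-1}$ with $|E_j\triangle E|\to0$, and put $v_j=\chi_{E_j}\xi_j\in V$. By independence, $\|v_j\|_q^q\to|E|\,\mathbb E|\xi|^q>0$. Since the $\xi_j$ are identically distributed, $\|\chi_{\Omega\setminus E}v_j\|_q\to0$. Thus $T(\chi_Ev_j)\to0$, although $\|\chi_Ev_j\|_q$ has a positive limit. Hence $T$ is not bounded below on $L^q(E)$, and $\chi_EAX\ne L^p(E)$. ∎

## 5. A convex constraint that is open on no piece.

Theorem 3.1 applies to the linearizations of nonsmooth convex constraints, whereas Corollary 3.1 assumes smoothness. That assumption cannot be dropped.

THEOREM 5.1. *There is a continuous convex map $G_2:L^2(0,1)\to L^2(0,1)$ with $G_2(0)=0$ such that $G_2(y)\le z$ is solvable whenever $\|z\|\le1$, but the range of $\chi_EG_2$ has empty interior in $L^2(E)$ whenever $|E|>0$.*

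*Proof.* We use Lemma 4.1 with $p=2$. The functions $h_I=|I|^{-1/2}r_I$ are orthonormal, and $c_I(y)=(y,h_I)$. For $I\in\mathcal I_j$ put $a_I(y)=(-c_I(y)-2^{-j})^+$, and define

$$G_2(y)=y+\sum_j\sum_{I\in\mathcal I_j}a_I(y)\,\big(h_I+|h_I|\big).$$

We first check convergence. Since $a_I\le|c_I|$, we have $\sum_Ia_I(y)^2\le\|y\|^2$. Set $u_j=\sum_{I\in\mathcal I_j}a_I(y)|h_I|$. From $a_I\le2^jc_I^2$ we get $\|u_j\|_1\le2^{j-n_j/2}\|y\|^2$. As $n_j-n_{j-1}\ge4j$, it follows that

$$2^{n_i/2}\|u_j\|_1\le2^{-j}\|y\|^2\quad\text{for }i<j.\tag{5.1}$$

Together with $\|u_i\|_\infty\le2^{n_i/2}\|y\|$ this yields

$$\Big\|\sum_ju_j\Big\|^2\le\|y\|^2+2\sum_j(j-1)2^{-j}\|y\|^3=\|y\|^2+2\|y\|^3.$$

Thus $G_2$ is well defined and bounded on bounded sets. It is convex, since each $a_I$ is convex and $h_I+|h_I|\ge0$. The convex functions $(\mu,G_2(\cdot))$ with $\mu\ge0$, $\|\mu\|\le1$ are uniformly bounded on every ball, hence uniformly Lipschitz on every ball. So $G_2$ is continuous.

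If $\|z\|\le1$ and $x$ is the majorant of Lemma 4.1, then all $a_I(-x)$ vanish, and $G_2(-x)=-x\le z$.

For $I\in\mathcal I_i$ the functions $u_j$ with $j\le i$ are constant on $I$. Hence, by (5.1),

$$c_I(G_2(y))=c_I(y)+a_I(y)+\sum_{j>i}c_I(u_j)\ge-2^{-i}(1+\|y\|^2).\tag{5.2}$$

Suppose that the range of $\chi_EG_2$ has an interior point. By Baire's theorem, for some $R$ the closure of $\{\chi_EG_2(y):\|y\|\le R\}$ contains a closed ball of $L^2(E)$, with center $z_0$ and radius $\rho>0$. Let $C$ bound $\|G_2(y)\|$ for $\|y\|\le R$, and choose $I_i\in\mathcal I_i$ as in (4.4). By (5.2), every $z$ in that ball satisfies

$$c_{I_i}(z)\ge-2^{-i}(1+R^2)-C\theta_i^{1/2}.$$

Insert $z=z_0-\rho\chi_Eh_{I_i}$ and let $i\to\infty$. The left-hand side tends to $-\rho$ and the right-hand side tends to $0$, a contradiction. ∎

## 6. Applications.

We first consider a linear system of the type treated in [IK, section 6], with state space $L^2(\Omega)$. Let $S(t)$ be a strongly continuous semigroup on $L^2(\Omega)$, let $\mathcal U$ be a Hilbert space, and let $B\in\mathcal L(\mathcal U,L^2(\Omega))$. The state reached from zero at time $\tau$ is

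$$\Lambda u=\int_0^\tau S(\tau-t)Bu(t)\,dt,\qquad u\in L^2(0,\tau;\mathcal U).$$

If the system can be steered below every profile, then it is exactly controllable on each of finitely many regions, at a comparable cost.

COROLLARY 6.1. *Suppose that for every $z\in L^2(\Omega)$ there is $u$ with $\Lambda u\le z$ and $\|u\|\le R\|z\|$. Let $N\ge2R^2\|\Lambda\|^2$ be an integer. Then there is a partition $E_1,\dots,E_N$ of $\Omega$ such that for every $i$ and every $z\in L^2(E_i)$ some control satisfies*

$$\Lambda u=z\ \text{ on }E_i,\qquad\|u\|\le\sqrt2\,R\|z\|.$$

*Proof.* Taking $z=-\mu$ with $\mu\ge0$ gives $\|\Lambda^*\mu\|\ge\|\mu\|/R$. In particular $N\ge2$. Apply Theorem 2.1 with $H_0=\{0\}$, $Q(\mu)=\|\Lambda^*\mu\|^2$, $\alpha=R^{-2}$, and $\beta=\|\Lambda\|^2$. Since $(N\alpha-\beta)/(N-1)>\alpha/2$, we obtain a partition with $\|\Lambda^*\mu\|\ge\|\mu\|/(\sqrt2R)$ on each $L^2(E_i)$. Hence $\chi_{E_i}\Lambda$ has a right inverse of norm at most $\sqrt2R$. ∎

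The second application concerns the problem $\min F_0(y)$ subject to $y\le\psi$ in $L^2(\Omega)$. Let $y^*$ be a KKT point with multiplier $\mu\ge0$, and let $F_0$ be twice Fréchet differentiable at $y^*$. Denote the inactive and the biactive set by

$$\Omega_0=\{y^*<\psi\},\qquad\Omega_b=\{y^*=\psi,\ \mu=0\}.$$

The second order sufficient condition asks for coercivity of $Q(h)=F_0''(y^*)(h,h)$ on the critical cone $\{h\in L^2(\Omega_0\cup\Omega_b):h\le0\text{ on }\Omega_b\}$. Its strong version asks for coercivity on the whole space $L^2(\Omega_0\cup\Omega_b)$. The former implies the latter piece by piece.

COROLLARY 6.2. *Let $0<\alpha\le\beta$. Suppose that $Q(h)\ge\alpha\|h\|^2$ on the critical cone and $Q(h)\le\beta\|h\|^2$ on $L^2(\Omega_0\cup\Omega_b)$. Then $\Omega_b$ can be partitioned into $\lfloor\beta/\alpha\rfloor+1$ sets $E_i$ such that $Q$ is coercive on each $L^2(\Omega_0\cup E_i)$.*

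*Proof.* We may assume that $\Omega_b$ has positive measure. Since $Q$ is even, Theorem 2.1 applies on $\Omega_b$ with $H_0=L^2(\Omega_0)$. For $N>\beta/\alpha$ and small $\epsilon$ the constant in (2.4) is positive. ∎
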